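\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tanhc}{tanhc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Jb}{\overline{J}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\Sbar}{\overline{S}}
\newcommand{\PM}{\Phi_{\mathrm{M}}}
\newcommand{\gA}{g^{\mathrm{AVF}}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
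\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}

\begin{document}
\begin{frontmatter}
\title{Order Barriers for Smooth Nonstandard Finite Difference Methods\\ for Port-Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ehrhardt and Hoang combined discrete gradients with Mickens' denominator functions and obtained passive schemes of order two for nonlinear port-Hamiltonian (pH) systems.
We study how far this order can be raised when the discrete gradient and the discrete structure operators are arbitrary smooth, step-independent functions and the denominators do not depend on the state.
For an unforced system with nondegenerate equilibria, a scalar denominator gives order at most two unless the Jacobians at all equilibria square to the same multiple of the identity.
In that case the order is at most $2k+2$, where $k$ is a normal form invariant.
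These bounds are attained if the system is lossless or its dissipation matrix is positive definite.
For the pendulum the maximal order is four between the saddles, where we give an explicit scheme, and two on the whole plane.

For Hamiltonian systems with a constant interconnection matrix we also treat matrix denominators and schemes with any finite number $r$ of denominator functions.
Near a nondegenerate energy minimum, every $r$ has a finite order barrier unless the Birkhoff normal form is trivial.
If the Hamiltonian is analytic, an exact analytic scheme exists there if and only if the system is analytically linearizable.
For one degree of freedom and finite $k$, the maximal order lies between $kr^2/2$ and $k(r+1)^6$.
\end{abstract}

\begin{keyword}
port-Hamiltonian systems \sep nonstandard finite difference \sep discrete gradients \sep order barriers \sep exact schemes \sep normal forms

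\textit{2020 Mathematics Subject Classification:} 65L12, 65L70, 65P10, 37G05, 37M15.
\end{keyword}
\end{frontmatter}

\section{Introduction}

An unforced \textit{port-Hamiltonian (pH) system} \cite{SJ} is a differential equation
\begin{equation}\label{eq:ph}
  \dot x=f(x):=\bigl(J(x)-R(x)\bigr)\nabla H(x),\qquad J^\top=-J,\quad R=R^\top\succeq0 .
\end{equation}
Its energy $H$ cannot increase, and it is conserved in the \textit{lossless} case $R\equiv0$.
\textit{Discrete-gradient methods} \cite{Gonzalez,MQR} retain this property, while the \textit{nonstandard finite difference} (NSFD) approach \cite{Mickens} fits a time scale by replacing the step size $h$ with a denominator function $\phi(h)$.
Ehrhardt and Hoang \cite{EH} merged the two ideas in the \textit{PH-NSFD scheme}
\begin{equation}\label{eq:phnsfd}
  \frac{z-x}{\phi(h)}=\bigl(\Jb(x,z)-\Rb(x,z)\bigr)\,g(x,z),\qquad x=x_n,\quad z=x_{n+1},
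\end{equation}
where $g$ is a discrete gradient of $H$.
They call these schemes the \textit{scalar class}, and they also study matrix denominators.
Suitable denominators make their schemes exact for linear systems.
For nonlinear systems they prove order at least two and note that this is only a lower bound.
We ask what the best choice of $\phi$, $g$, $\Jb$ and $\Rb$ can achieve for a given system.

Several earlier results bear on this question.
Eidnes \cite{Eidnes}, following \cite{MQR}, observes that a step-independent structure matrix cannot guarantee more than order two, and he derives step-dependent matrices for every order;
McLaren and Quispel \cite{McLarenQuispel,QuispelMcLaren} had obtained higher orders by such corrections before;
Cie\'sli\'nski and Ratkiewicz \cite{CR2009,CR2010} reach order two for planar Hamiltonian systems with the fitted denominator $\frac2\omega\tan\frac{\omega h}2$, and any order with denominators that depend on the state;
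and Cie\'sli\'nski \cite{Cieslinski} gives locally exact schemes in higher dimensions.
Exact schemes are known for linear systems \cite{Potts} and for particular nonlinear equations \cite{Mickens}.
We are not aware of a result that determines the attainable order for a given nonlinear system, or that characterizes the Hamiltonian systems having an exact scheme with state-independent denominators.

We show that both questions are governed by the normal form at the equilibria.
All functions of $(x,z)$ are assumed to be smooth, a hypothesis that cannot be weakened to continuity (Remark~\ref{rem:smooth}).
There are three groups of results.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item For systems with nondegenerate equilibria we bound the order of \eqref{eq:phnsfd} by an explicit number $p^*$ (Theorem~\ref{thm:barrier}).
The bound is sharp if $R\equiv0$ or $R\succ0$ (Theorem~\ref{thm:attain}).
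Near a nondegenerate energy minimum of a lossless planar oscillator with period $T_0+T_kE^k+\dots$ at excess energy $E$, where $T_k\ne0$, it equals $2k+2$.
\item For lossless systems with constant $J$ and a single, nondegenerate equilibrium, the matrix denominator of \cite{EH} reaches order four once the discrete gradient is corrected.
For analytic $H$ no matrix denominator does better if some nonresonant oscillatory mode has $\dd T/\dd E\ne0$ (Corollary~\ref{cor:matrix}).
\item At a nondegenerate energy minimum of a lossless system with constant invertible $J$, finitely many denominator functions give unbounded order if and only if the Birkhoff normal form is trivial (Theorem~\ref{thm:rank}).
In the analytic category they give an exact scheme if and only if the system is linearizable (Theorem~\ref{thm:exact}).
\end{enumerate}
The mechanism behind (i) is simple.
Away from equilibria, $z-x\approx hf$ reveals the step size, so a step-independent operator can imitate any step-dependent one.
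At an equilibrium a term of degree $i$ in the state can imitate only $i$ powers of $\phi$, whereas a resonant term of the flow depends transcendentally on $\phi$.

Sections~\ref{sec:ph} and~\ref{sec:schemes} introduce the invariants and the schemes.
Section~\ref{sec:barrier} proves the scalar barrier and Section~\ref{sec:construction} its sharpness.
Sections~\ref{sec:matrix} and~\ref{sec:rank} treat several denominators, and Section~\ref{sec:models} applies the results to model problems.

\section{Port-Hamiltonian Systems near Equilibria}\label{sec:ph}

\begin{assumption}
The set $\Omega\subseteq\R^n$ is open and convex, and $H$, $J$, $R$ are \textit{smooth} on $\Omega$, that is, of class $C^\infty$.
\end{assumption}

We write $S=J-R$ and denote the flow of $f$ by $\E_t$.
At an equilibrium $x^*$ we set $A=Df(x^*)$ and $Q=\nabla^2H(x^*)$, and we call $x^*$ \textit{nondegenerate} if $A$ is invertible.
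Local coordinates are always smooth and centered at $x^*$.
A function \textit{vanishes to order $q$} at $x^*$ if it is $\OO(\|x-x^*\|^q)$.

\begin{lemma}[Nondegenerate equilibria]\label{lem:nondeg}
At a nondegenerate equilibrium, $\nabla H(x^*)=0$, and $S(x^*)$ and $Q$ are invertible.
\end{lemma}
\begin{proof}
The function $\nabla H^\top f\le0$ has a maximum at $x^*$, so $A^\top\nabla H(x^*)=0$.
Hence $\nabla H(x^*)=0$ and $A=S(x^*)Q$.
\end{proof}

We recall one step of the Poincar\'e--Dulac normalization \cite[Ch.~5]{Arnold}.
Let $A$ be diagonalizable over $\C$, and let $f=Ax+f_i(x)+\OO(\|x\|^{i+1})$ with $f_i$ homogeneous of degree $i\ge2$.
The Lie bracket with $Ax$ is a semisimple operator on the homogeneous fields of degree $i$.
The time-one map of such a field removes the component of $f_i$ in the range of this operator.
The remaining term $P$ is \textit{resonant}, $P(\ee^{tA}x)=\ee^{tA}P(x)$, and in the new coordinates
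\begin{equation}\label{eq:secular}
  \E_t(x)=\ee^{tA}\bigl(x+tP(x)\bigr)+\OO(\|x\|^{i+1}).
\end{equation}

\begin{definition}[Indices of an equilibrium]\label{def:index}
Let $A^2=\mu I$ with $\mu\ne0$.
The \textit{linearization index} $k_0$ is the supremum of the integers $j\ge0$ such that, in some local coordinates,
\begin{equation}\label{eq:index1}
  f(x)=Ax+\OO(\|x\|^{2j+1}).
\end{equation}
The \textit{pH index} $k\le k_0$ is the supremum of those $j$ for which some coordinates satisfy both \eqref{eq:index1} and
\begin{equation}\label{eq:index2}
  H(x)-H(-x)=\OO(\|x\|^{2j+3}).
\end{equation}
\end{definition}

Here $A$ is diagonalizable with eigenvalues in $\{\pm\lambda\}$, $\lambda^2=\mu$.
A sum of an even number of eigenvalues is never an eigenvalue, so resonant terms have odd degree.
Therefore $k_0\ge1$, and if $k_0=j<\infty$ there are coordinates with
\begin{equation}\label{eq:normalform}
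  f(x)=Ax+P(x)+\OO(\|x\|^{2j+2}),\qquad P\ne0\text{ resonant of degree }2j+1 .
\end{equation}
For a planar center this reads $\dot w=\iu\omega w+bw|w|^{2j}+\dots$ in a complex coordinate, and $b$ is imaginary because the orbits are closed.
In that case $k_0$ is the first power of the squared amplitude that occurs in the period.

\begin{lemma}[Lossless normalization]\label{lem:morse}
Let $R\equiv0$, let $A$ be invertible and diagonalizable over $\C$, and let $f=Ax+\OO(\|x\|^q)$ in some coordinates.
Then this also holds in coordinates in which $H-H(x^*)$ is a quadratic form.
In particular, $k=k_0$ for lossless systems.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:nondeg} and the Morse lemma we may assume that $H-H(x^*)$ is a quadratic form.
The homogeneous part of $f$ of degree $i$ then lies in the space $\mathcal V_i$ of homogeneous fields of degree $i$ that conserve $H$.
This space is invariant under the bracket with $Ax$, so the normalization step can be carried out with a field from $\mathcal V_i$, which leaves $H$ unchanged.
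We do this for $i=2,\dots,q-1$ in turn.
By hypothesis the Taylor coefficients of $\E_t$ of degree below $q$ are linear combinations of pure exponentials in $t$, and this property does not depend on the coordinates.
Hence $P=0$ in \eqref{eq:secular} at each step.
\end{proof}

\section{Nonstandard Schemes and Their Residuals}\label{sec:schemes}

Throughout, $m=\frac12(x+z)$ and $d=z-x$, and functions of $(x,z)$ are also written as functions of $(m,d)$.
Such a function is called \textit{symmetric} if it is invariant under $x\leftrightarrow z$.
A \textit{discrete gradient} satisfies $g^\top d=H(z)-H(x)$ and equals $\nabla H$ on the diagonal $x=z$.
The average vector field gradient $\gA=\int_0^1\nabla H(x+td)\,\dd t$ is smooth and symmetric.

\begin{definition}[Classes of schemes]\label{def:schemes}
A \textit{scheme of rank $r$} is a relation
\begin{equation}\label{eq:rank}
  z-x=\sum_{i=1}^r\phi_i(h)\,F_i(x,z)
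\end{equation}
with smooth maps $F_i$ and real functions $\phi_i$ that tend to zero as $h\to0^+$.
No regularity of the $\phi_i$ is required.
We single out three subclasses.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item A \textit{matrix scheme} is $z-x=\Phi(h)F(x,z)$ with $\Phi(h)=hI+\OO(h^2)$ and with $F$ smooth and equal to $f$ on the diagonal.
\item A \textit{scalar scheme} is a matrix scheme with $\Phi=\phi I$.
\item A \textit{smooth PH-NSFD scheme} is a scalar scheme with $F=(\Jb-\Rb)g$.
Here $g$ is a smooth discrete gradient, and $\Jb=-\Jb^\top$ and $\Rb=\Rb^\top\succeq0$ are smooth and equal to $J$ and $R$ on the diagonal.
\end{enumerate}
\end{definition}

With smooth ingredients, the matrix denominators, congruence forms, left multipliers and numerator functions of \cite{EH} all give schemes of finite rank.
General state-dependent denominators and methods with internal stages are not covered.

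The \textit{residual} of \eqref{eq:rank} is
\begin{equation*}
  \rho(x,h)=\E_h(x)-x-\sum_{i=1}^r\phi_i(h)F_i\bigl(x,\E_h(x)\bigr),
  \qquad \|\rho\|_K:=\max_{x\in K}\|\rho(x,h)\|.
\end{equation*}
The scheme has \textit{order $p$} if $\|\rho\|_K=\OO(h^{p+1})$ for every compact $K\subset\Omega$, and it is \textit{exact} if $\rho=0$ for small $h$.
For small $h$ the step equation is a local contraction, and the local error of its solution near $x$ lies between $\frac12\|\rho(x,h)\|$ and $2\|\rho(x,h)\|$.
So this is the usual notion of order.

\begin{lemma}[Change of coordinates]\label{lem:coordinates}
Schemes of rank $r$, scalar schemes and smooth PH-NSFD schemes keep their form under a local diffeomorphism $\chi$.
The denominators and the symmetry are unchanged, and the residual is multiplied by a smooth invertible matrix.
\end{lemma}
\begin{proof}
The matrix $D(x,z)=\int_0^1D\chi(x+td)\,\dd t$ satisfies $D(x,z)=D(z,x)$, is invertible near the diagonal, and gives $\chi(z)-\chi(x)=Dd$.
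Replace $F_i$, $g$, $\Jb$, $\Rb$ by $DF_i$, $D^{-\top}g$, $D\Jb D^\top$, $D\Rb D^\top$.
\end{proof}

\begin{lemma}[Taylor coefficients of the residual]\label{lem:jets}
Let $K$ be a compact neighborhood of $x^*$ and let $q\in\mathbb N$.
Then every Taylor coefficient of $\rho(\cdot,h)$ at $x^*$ is $\OO(\|\rho\|_K+h^q)$.
\end{lemma}
\begin{proof}
Shrink $K$ to a ball, and replace $\E_h(x)$ and $F_i(x,\E_h(x))$ by their Taylor polynomials in $h$ of degree $q-1$.
This changes $\rho$ and each of its $x$-derivatives by $\OO(h^q)$.
The modified residual lies in a finite-dimensional space of smooth functions on $K$ that does not depend on $h$.
On this space every linear functional is bounded by a multiple of the maximum norm.
\end{proof}

\section{Order Barriers for the Scalar Class}\label{sec:barrier}

\subsection{The linear obstruction}
We use the denominators of \cite{Cieslinski,EH}, with $\tanhc\zeta=\tanh(\zeta)/\zeta$:
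\begin{equation*}
  \PM(h)=h\tanhc\bigl(\tfrac h2A\bigr),\qquad
  \phi_\lambda(h)=h\tanhc\bigl(\tfrac h2\lambda\bigr).
\end{equation*}
The linear flow $z=\ee^{hA}x$ satisfies $d=\PM Am$, and $\PM^{-1}=\frac1hI+\frac h{12}A^2+\OO(h^3)$.
If $A^2=\lambda^2I$, then $\PM=\phi_\lambda I$.

Consider a matrix scheme at an equilibrium $x^*=0$, and write $F=Am+Cd+\OO(\|m\|^2+\|d\|^2)$.
The linear part of the residual is $(\PM-\Phi-\Phi C\PM)Am$ with $m=\frac12(I+\ee^{hA})x$.
We multiply its matrix by $\Phi^{-1}$ on the left and by $\PM^{-1}$ on the right.
Lemma~\ref{lem:jets} then gives, for every $q$,
\begin{equation}\label{eq:linear}
  \bigl(\Phi^{-1}-C-\PM^{-1}\bigr)A=\OO\bigl(h^{-2}\|\rho\|_K+h^q\bigr).
\end{equation}

\begin{proposition}[Spectral condition]\label{prop:spectral}
Suppose that a scalar scheme satisfies $\|\rho\|_K=o(h^3)$ along a sequence $h\to0^+$.
Then $CA=cA$ and $A^3=\mu A$ at every equilibrium in the interior of $K$, where the real numbers $c$ and $\mu$ depend only on $\phi$ and the sequence.
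\end{proposition}
\begin{proof}
We may assume $A\ne0$.
By \eqref{eq:linear}, $(\phi^{-1}-h^{-1})A-CA-\frac h{12}A^3=o(h)$.
Hence $\phi^{-1}-h^{-1}$ has a limit $c$, and $CA=cA$.
After division by $h$ we see that $12(\phi^{-1}-h^{-1}-c)/h$ has a limit $\mu$, and $A^3=\mu A$.
\end{proof}

\subsection{The nonlinear obstruction}

\begin{lemma}[Midpoint form of the flow]\label{lem:midpoint}
Let $A^2=\mu I$ with $\mu=\lambda^2\neq0$, and assume \eqref{eq:normalform}.
Put $s=\phi_\lambda(h)$ and $\tau=\mu s^2/4$.
Then $z=\E_h(x)$ satisfies
\begin{equation*}
  \frac ds=Am+\beta(s)P(m)+\OO(\|m\|^{2j+2}),\qquad
  \beta(s)=(1-\tau)^{j+1}\sum_{i\ge0}\frac{\tau^i}{2i+1},
\end{equation*}
and the coefficient of $s^{2j+2}$ in $\beta$ is not zero.
\end{lemma}
\begin{proof}
Let $y=\E_{h/2}(x)$ and $\gamma=\cosh(\lambda h/2)$.
Then $\ee^{\pm hA/2}=\gamma(I\pm\frac s2A)$ and $\gamma^{-2}=1-\tau$.
Up to terms of degree $2j+2$, formula \eqref{eq:secular} with $t=\pm h/2$ gives
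\begin{equation*}
  m=\gamma\bigl(y+\tfrac{sh}4AP(y)\bigr),\qquad d=\gamma\bigl(sAy+hP(y)\bigr).
\end{equation*}
To the same accuracy, $d/s-Am=\frac hs\gamma^{-1}P(y)=\frac hs\gamma^{-2j-2}P(m)$.
The series of $\operatorname{artanh}$ gives $h/s=\sum_i\tau^i/(2i+1)$.
Finally, the coefficient of $\tau^{j+1}$ in $\beta$ is
\begin{equation*}
  \sum_{i=0}^{j+1}\binom{j+1}{i}\frac{(-1)^{j+1-i}}{2i+1}=\int_0^1(u^2-1)^{j+1}\,\dd u\ne0 .\qedhere
\end{equation*}
\end{proof}

\begin{definition}[Barrier orders]
Let all equilibria in $\Omega$ be nondegenerate.
The system is \textit{spectrally matched} if there is one real number $\mu$ with $A^2=\mu I$ at every equilibrium.
In this case we set
\begin{equation*}
  p_0^*=2+2\inf k_0,\qquad p^*=2+2\inf k,
\end{equation*}
where the infima run over the equilibria and $\inf\emptyset=\infty$.
Otherwise we set $p_0^*=p^*=2$.
\end{definition}

\begin{theorem}[Order barrier]\label{thm:barrier}
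Let all equilibria in $\Omega$ be nondegenerate.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item Every scalar scheme has order at most $p_0^*$.
This holds for any smooth vector field $f$.
\item Every smooth PH-NSFD scheme has order at most $p^*$.
\end{enumerate}
More precisely, if the respective bound $p$ is finite, then for each scheme there are a compact set $K\subset\Omega$ and $c_0>0$ such that $\|\rho\|_K\ge c_0h^{p+1}$ for all small $h>0$.
\end{theorem}
\begin{proof}
If the system is not spectrally matched, this is witnessed by at most two equilibria, and we apply Proposition~\ref{prop:spectral} to a compact neighborhood of them.

Otherwise let $p=2j+2$, let $x^*$ realize the infimum, and let $K$ be a compact neighborhood of $x^*$.
Suppose that $\|\rho\|_K=o(h^{2j+3})$ along a sequence.
By Lemma~\ref{lem:coordinates} we may choose the coordinates.
If $k_0=j$, we take those of \eqref{eq:normalform}.
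The only other possibility is $k=j<k_0$ in (b), and then we take coordinates with $f=Ax+\OO(\|x\|^{2j+3})$.

Proposition~\ref{prop:spectral} gives $C=cI$.
With $s=\phi_\lambda(h)$, estimate \eqref{eq:linear} becomes $\phi^{-1}-c-s^{-1}=o(h^{2j+1})$.
Write $F=Am+cd+G(m,d)$, where $G$ vanishes to order two, and let $G_i$ be the homogeneous part of $G$ of degree $i$.
For $z=\E_h(x)$ put
\begin{equation*}
  \sigma:=\frac ds-Am-G(m,d)=\frac\rho\phi-\bigl(\phi^{-1}-c-s^{-1}\bigr)d .
\end{equation*}
By Lemma~\ref{lem:jets}, every Taylor coefficient of $\sigma$ with respect to $x$ is $o(h^{2j+2})$ along the sequence.
The first expression shows that $\sigma$ is smooth in $(x,h)$, and $(m,s)$ may be used as independent variables instead of $(x,h)$.
Therefore
\begin{equation}\label{eq:noterms}
  \text{the Taylor series of $\sigma(m,s)$ contains no term of degree $\le2j+2$ in $s$.}
\end{equation}

\textit{Case $k_0=j$.}
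By Lemma~\ref{lem:midpoint}, $d=sAm+\OO(\|m\|^{2j+1})$, so $G(m,d)=G(m,sAm)+\OO(\|m\|^{2j+2})$.
The part of $\sigma$ of degree $2j+1$ in $m$ is thus
\begin{equation*}
  \beta(s)P(m)-G_{2j+1}(m,sAm).
\end{equation*}
The second term is a polynomial in $s$ of degree at most $2j+1$, whereas the first contains $s^{2j+2}$.
This contradicts \eqref{eq:noterms}.

\textit{Case $k=j<k_0$.}
Now $d/s=Am+\OO(\|m\|^{2j+3})$.
For $i\le2j+2$ the part of $\sigma$ of degree $i$ in $m$ is $-G_i(m,sAm)$, and its coefficient of $s^i$ is $-G_i(0,Am)$.
Since $A$ is invertible, \eqref{eq:noterms} shows that
\begin{equation*}
  F=cd+\OO(\|d\|^{2j+3})\qquad\text{on the subspace }m=0 .
\end{equation*}
On this subspace $g=\OO(\|d\|)$, and $\Delta(d):=H(d/2)-H(-d/2)=g^\top d$ is an odd function.
If $c=0$, then $g=(\Jb-\Rb)^{-1}F=\OO(\|d\|^{2j+3})$ by Lemma~\ref{lem:nondeg}, so $\Delta=\OO(\|d\|^{2j+4})$.
If $c\ne0$, then $\Rb\succeq0$ gives $0\ge g^\top F=c\Delta(d)+\OO(\|d\|^{2j+4})$.
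Applying this to $d$ and to $-d$ yields the same estimate.
As $\Delta$ is odd and smooth, it is even $\OO(\|d\|^{2j+5})$.
Hence \eqref{eq:index1} and \eqref{eq:index2} hold with $j+1$ in place of $j$, contrary to $k=j$.
\end{proof}

\begin{remark}[Smoothness]\label{rem:smooth}
The definition in \cite{EH} requires only continuous operators, and these can evade the barrier.
Let $J=J_0:=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, $R=0$ and $H=\frac12\|x\|^2+\frac18\|x\|^4$, so that $p^*=4$.
Put $\bar\omega=1+\frac14(\|x\|^2+\|z\|^2)$ and
\begin{equation*}
  g=\bar\omega m,\qquad
  \theta=\min\Bigl\{1,\,2\arctan\frac{\|d\|}{2\|m\|}\Bigr\},\qquad
  \Jb=\frac{\tan(\theta/2)}{\bar\omega\tan(\theta/(2\bar\omega))}\,J_0 .
\end{equation*}
Then $\Jb$ extends continuously, with the value $J_0$ on the diagonal.
Along exact solutions with $h\bar\omega\le1$ we have $\theta=h\bar\omega$, so the residual for $\phi=2\tan(h/2)$ vanishes there.
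This operator reads off the step size from the ratio $\|d\|/\|m\|$, which is discontinuous at the equilibrium.
\end{remark}

\section{Construction of Schemes of Maximal Order}\label{sec:construction}

We remove the error terms one at a time, as in the bootstrapping of \cite{McLarenQuispel}.
The new point is that the powers of $h$ must be replaced by powers of $z-x$.
In this section a function of $(x,z)$ is evaluated \textit{along the flow} by setting $x=\E_{-h/2}(y)$ and $z=\E_{h/2}(y)$.
Symmetric functions then become even in $h$.

\begin{lemma}[Step-independent correction]\label{lem:correction}
Let all equilibria in $\Omega$ be nondegenerate, and let $g$ be a smooth symmetric discrete gradient.
Let $\sigma(y,h)\in\R^n$ be smooth near $\Omega\times\{0\}$, even in $h$, and vanish to order $2j+1$ in $y$ at each equilibrium.
Then there is a smooth matrix function $B(x,z)=B(z,x)$ such that, along the flow and locally uniformly in $y$,
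\begin{equation*}
  \sigma-Bg=\OO(h^{2j+2}).
\end{equation*}
If $\sigma(\cdot,0)=0$, then $B$ can be taken to vanish on the diagonal.
If $g^\top\sigma=0$ along the flow, then $B$ can in addition be taken skew-symmetric.
\end{lemma}
\begin{proof}
Suppose that $\sigma=h^qv(y)+\OO(h^{q+2})$ with $q$ even and $0\le q\le2j$.
Then $v$ vanishes to order $2j+1$ at the equilibria, and $\nabla H^\top v=0$ in the case $g^\top\sigma=0$, which we call the skew case.
We claim that
\begin{equation}\label{eq:division}
  v=\sum_{|\alpha|=q}f^\alpha B_\alpha\nabla H,\qquad f^\alpha=f_1^{\alpha_1}\cdots f_n^{\alpha_n},
\end{equation}
with smooth matrices $B_\alpha$ that vanish to order $2j-q$ at the equilibria and are skew-symmetric in the skew case.
By a partition of unity it suffices to prove this locally.

Near a point where a component $f_i$ is nonzero, $\nabla H$ is nonzero too.
We have $v=W\nabla H$ with $W=v\nabla H^\top/\|\nabla H\|^2$.
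In the skew case we replace $W$ by $W-W^\top$.
Dividing $W$ by $f_i^q$ gives \eqref{eq:division}.

Near an equilibrium we regard $v$ as a function of the coordinates $\xi=\nabla H$.
Then $v=W\xi$ with $W=\int_0^1Dv(t\xi)\,\dd t$.
In the skew case we take instead
\begin{equation*}
  W=\int_0^1t\,\bigl(Dv-Dv^\top\bigr)(t\xi)\,\dd t .
\end{equation*}
Indeed, $\xi^\top v=0$ implies $Dv^\top\xi=-v$, so that $W\xi=\int_0^1\frac{\dd}{\dd t}\bigl(tv(t\xi)\bigr)\dd t=v$.
In both cases $W$ vanishes to order $2j\ge q$.
The components of $f$ are local coordinates as well, and Taylor's formula in these coordinates gives \eqref{eq:division}.

Now let $B^{(q)}=\sum_{|\alpha|=q}d^\alpha B_\alpha(m)$, which is invariant under $x\leftrightarrow z$ because $q$ is even.
Along the flow, $B^{(q)}g=h^qv+\OO(h^{q+2})$, and this function vanishes to order $q+(2j-q)+1$ at the equilibria.
So $\sigma-B^{(q)}g$ is $\OO(h^{q+2})$ and satisfies the same hypotheses as $\sigma$.
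We repeat the step up to $q=2j$ and add the corrections.
If $\sigma(\cdot,0)=0$, we start at $q=2$.
\end{proof}

\begin{theorem}[Sharpness]\label{thm:attain}
Let all equilibria in $\Omega$ be nondegenerate, and assume that $R\equiv0$ or that $R\succ0$ on $\Omega$.
For every even integer $p$ with $2\le p\le p^*$ there is a smooth symmetric PH-NSFD scheme of order $p$ on $\Omega$.
For a spectrally matched system its denominator can be taken to be $\phi_\lambda$ with $\lambda^2=\mu$.
\end{theorem}
\begin{proof}
Order two is attained by $\gA$ and $S(m)$, with $\phi=h$ or $\phi=\phi_\lambda$ \cite{EH}.
So let $p=2j+2\ge4$ and $s=\phi_\lambda(h)$.
We first construct smooth symmetric functions $g$ and $\Sbar$, with $\Sbar=S$ on the diagonal, such that
\begin{equation*}
  \sigma=d/s-\Sbar g\qquad\text{(along the flow)}
\end{equation*}
vanishes to order $2j+1$ at each equilibrium.
In coordinates satisfying \eqref{eq:index1} we have $d/s=f(m)+\OO(\|y\|^{2j+1})$.
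It therefore suffices to arrange $\Sbar g=f(m)+\OO(\|d\|^{2j+2})$ in such coordinates.

If $R\equiv0$, we use the coordinates of Lemma~\ref{lem:morse} and take $g=\nabla H(m)$ and $\Sbar=J(m)$.
If $R\succ0$, we use coordinates satisfying \eqref{eq:index1} and \eqref{eq:index2}, and we take $g=\gA$.
Only the odd part of $H$ contributes to $g$ at $m=0$, so
\begin{equation*}
  g(m,d)=M(m,d)\,m+\OO(\|d\|^{2j+2}),\qquad M(m,d)=\int_0^1\partial_mg(tm,d)\,\dd t .
\end{equation*}
The matrix $M$ is even in $d$, and $M(0,0)=Q$ is invertible.
Since $M(m,0)m=\nabla H(m)$, the choice $\Sbar=S(m)M(m,0)M(m,d)^{-1}$ has the required properties.

We transform these local pairs back as in Lemma~\ref{lem:coordinates} and join them to $\gA$ and $S(m)$ by symmetric cutoff functions equal to one near the isolated points $(x^*,x^*)$.
Convex combinations preserve the discrete-gradient identity, the values on the diagonal and skew-symmetry.

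The resulting $\sigma$ is even in $h$ and vanishes at $h=0$.
If $R\equiv0$, then also $g^\top\sigma=(H(z)-H(x))/s=0$.
With $B$ from Lemma~\ref{lem:correction}, the scheme $d/s=(\Sbar+B)g$ has order $2j+2$.
If $R\equiv0$, we take $\Jb=\Sbar+B$ and $\Rb=0$.
If $R\succ0$, the matrix $\Sbar+B$ has a negative definite symmetric part near the diagonal.
We join it to $S(m)$ by a symmetric cutoff that is supported in this region and equals one near the diagonal, which does not affect the order.
The skew-symmetric and symmetric parts of the result define $\Jb$ and $-\Rb$.
\end{proof}

\section{Matrix Denominators}\label{sec:matrix}

A matrix denominator removes the spectral condition.
The following scheme is a step-independent counterpart of the fourth-order correction in \cite{QuispelMcLaren}.

\begin{proposition}[A fourth-order discrete gradient]\label{prop:four}
Let $R\equiv0$, let $J$ be constant, and let $\Omega$ contain exactly one equilibrium, which is nondegenerate.
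There are smooth skew-symmetric matrices $B_i$ with
\begin{equation}\label{eq:Bi}
  QJQ-\nabla^2H\,J\,\nabla^2H=\sum_{i=1}^nf_iB_i\qquad\text{on }\Omega .
\end{equation}
For any such choice, the scheme
\begin{equation*}
  z-x=\PM(h)\,Jg,\qquad g=\gA+\frac1{12}\sum_{i=1}^nd_iB_i(m)\,d,
\end{equation*}
conserves $H$ and has order four.
\end{proposition}
\begin{proof}
The left-hand side of \eqref{eq:Bi} is skew-symmetric and vanishes at $x^*$, so the $B_i$ exist by the division argument of Lemma~\ref{lem:correction}.
The correction term is orthogonal to $d$, so $g$ is a discrete gradient.
Since $\PM$ is an even function of $A=JQ$, the matrix $\PM J$ is skew-symmetric and $H$ is conserved.
Taylor expansion along the flow gives $d/h=J\gA-\frac{h^2}{12}(Df)^2f+\OO(h^4)$.
Therefore
\begin{equation*}
  \PM^{-1}d=J\gA+\tfrac{h^2}{12}\bigl(A^2-(Df)^2\bigr)f+\OO(h^4)=Jg+\OO(h^4),
\end{equation*}
where we used $A^2-(Df)^2=J\sum_if_iB_i$ and $d=hf+\OO(h^3)$.
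\end{proof}

\begin{theorem}[Modal barrier]\label{thm:modal}
Let $x^*$ be nondegenerate, and let $\pm\iu\omega$ be simple eigenvalues of $A$.
Suppose that a smooth invariant surface $\Sigma$ through $x^*$ is tangent to their real eigenspace and that the flow on $\Sigma$ has a finite linearization index $j$.
Then every matrix scheme has order at most $2j+2$.
\end{theorem}
\begin{proof}
Let $x^*=0$, and suppose that $\|\rho\|_K=o(h^{2j+3})$ on a compact neighborhood $K$.
By \eqref{eq:linear}, $\Phi^{-1}-C-\PM^{-1}=o(h^{2j+1})$.
Hence $\PM^{-1}d-(F-Cd)=o(h^{2j+2})$ on $K$ for $z=\E_h(x)$.
The spectral projector $\Pi$ onto the tangent plane satisfies $\Pi\PM^{-1}=\phi_{\iu\omega}^{-1}\Pi$, and it restricts to a chart of $\Sigma$.
In this chart, $\Pi(F-Cd)$ and $\phi_{\iu\omega}$ define a scalar scheme for the flow on $\Sigma$ with residual $o(h^{2j+3})$.
This contradicts Theorem~\ref{thm:barrier}(a).
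\end{proof}

Let $H$ be analytic, $J$ constant and $R\equiv0$.
We call a simple pair $\pm\iu\omega$ \textit{nonresonant} if no other eigenvalue of $A$ is an integer multiple of $\iu\omega$.
By Lyapunov's center theorem, such a pair has an analytic surface $\Sigma$ filled with periodic orbits \cite{Kelley}.
Let $T(E)$ be their period as a function of the energy.
Since $\dd T/\dd E\ne0$ at $x^*$ means $j=1$, we obtain the following.

\begin{corollary}[Maximal order of matrix schemes]\label{cor:matrix}
Under the hypotheses of Proposition~\ref{prop:four}, let $H$ be analytic, and let some nonresonant pair have $\dd T/\dd E\ne0$ at $x^*$.
Then the maximal order of a matrix scheme is four, and it is attained by an energy-conserving scheme.
\end{corollary}

\section{Finitely Many Denominator Functions and Exact Schemes}\label{sec:rank}

In this section $R\equiv0$, the matrix $J$ is constant and invertible, $n=2\ell$, and $x^*=0$ is a critical point of $H$ with $Q\succ0$.
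Then $A=JQ$ is diagonalizable with eigenvalues $\pm\iu\omega_1,\dots,\pm\iu\omega_\ell$.
All schemes are considered on some neighborhood of $x^*$.

For every $N$, the \textit{Birkhoff normalization} \cite[Ch.~8]{AKN} gives symplectic coordinates in which
\begin{equation}\label{eq:birkhoff}
  H=H(0)+\tfrac12x^\top Qx+Z(x)+\OO(\|x\|^{N+2}),\qquad Z(\ee^{tA}x)=Z(x),
\end{equation}
where the polynomial $Z$ has terms of degrees $3,\dots,N+1$.
Resonances between the $\omega_i$ are allowed, and increasing $N$ leaves the earlier terms unchanged.
The normal form is \textit{trivial} if $Z=0$ for all $N$.
Otherwise we denote the lowest degree in $Z$ by $\nu+1$.
For $\ell=1$ we have $\nu=2k+1$.

\subsection{A barrier for every rank}

\begin{theorem}[Dichotomy for schemes of finite rank]\label{thm:rank}
\mbox{}
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item If the normal form is trivial, there are energy-conserving schemes of rank $\ell$ of arbitrarily high order.
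\item If it is not trivial, every scheme of rank $r$ has order less than
\begin{equation*}
  L=\bigl((r+1)w+1\bigr)\bigl(2(r+1)N+1\bigr)^\ell,\qquad w=\tfrac12r(r+1),\quad N=(\nu-1)w+1 .
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Given $j$, Lemma~\ref{lem:morse} provides coordinates with quadratic $H$ and $f=Ax+\OO(\|x\|^{2j+1})$.
Put $g=Qm$ and $\phi_i=\phi_{\iu\omega_i}$.
The matrix $\PM$ is a combination of $\phi_1,\dots,\phi_\ell$ with constant matrix coefficients, and $Q\PM A$ is skew-symmetric.
Hence Lemma~\ref{lem:correction} applies to $\sigma=(d-\PM Am)/\phi_1$ in the skew case.
The scheme $d=\PM Am+\phi_1Bg$ has rank $\ell$, conserves $H$ and has order $2j+2$.

(b) We work in the coordinates \eqref{eq:birkhoff}.

\textit{Step 1: a family of solutions with drifting frequencies.}
As in the variational construction of periodic orbits near an equilibrium \cite{Moser}, we maximize $|Z|$ on the small ellipsoids $x^\top Qx=\mathrm{const}$.
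At a maximizer, $\nabla Z$ is parallel to $Qx$, and $Z^2>c\|x\|^{2\nu+2}$ with a fixed $c>0$.
These polynomial conditions thus define a set with $0$ in its closure.
By the curve selection lemma \cite[Lemma~3.1]{Milnor} there is an analytic curve $\xi(\eps)$ with $\xi(0)=0$ that lies in this set for small $\eps>0$.
Let $\gamma\ge1$ be its exact order of vanishing, and write $\nabla Z(\xi)=\delta(\eps)Q\xi$.
Euler's identity gives
\begin{equation*}
  \delta\,\xi^\top Q\xi=(\nu+1)Z(\xi)+\OO(\|\xi\|^{\nu+2}),
\end{equation*}
so $\delta$ is analytic and has exact order $(\nu-1)\gamma$.
By the invariance of $Z$, the flow of the truncated Hamiltonian maps $\xi$ to
\begin{equation*}
  \zeta=\ee^{h\delta A}\ee^{hA}\xi ,
\end{equation*}
and $\E_h(\xi)=\zeta+\OO(\|\xi\|^{N+1})$.

We choose a component $G_0$ of $\zeta-\xi$ whose coefficient of $\eps^\gamma$ is not identically zero in $h$.
Let $G_i$ be the same component of $F_i(\xi,\zeta)$, with $F_i$ replaced by its Taylor polynomial of degree $N$.
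Let $M(h)$ be the matrix whose $i$-th column, $0\le i\le r$, lists the coefficients of $\eps^0,\dots,\eps^{\gamma N}$ in $G_i$.
The vector $M(h)(1,-\phi_1,\dots,-\phi_r)^\top$ consists of fixed linear combinations of Taylor coefficients of $\rho(\cdot,h)$.
Lemma~\ref{lem:jets} therefore gives
\begin{equation}\label{eq:Mupper}
  \bigl\|M(h)(1,-\phi_1,\dots,-\phi_r)^\top\bigr\|=\OO\bigl(\|\rho\|_K+h^L\bigr)
\end{equation}
for every small compact neighborhood $K$ of $0$.
In $G_i$, a power $h^a$ with $a\ge1$ is always accompanied by $\delta^a$ and by a component of $\xi$.
So the entries of $M$ are linear combinations of the functions
\begin{equation}\label{eq:entries}
  h^a\ee^{\iu h\langle b,\omega\rangle},\qquad 0\le a\le w,\quad b\in\mathbb Z^\ell,\quad\|b\|_\infty\le N .
\end{equation}

\textit{Step 2: a Wronskian argument.}
Let $\K$ be the field of fractions of the ring spanned over $\C$ by the functions $h^a\ee^{\iu\theta h}$, $a\in\mathbb N_0$, $\theta\in\R$.
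Let $\K_0$ be the subring of its elements that are analytic at $h=0$.
We claim that no $\psi\in\K_0^{r+1}$ with $\psi(0)=e_0:=(1,0,\dots,0)^\top$ satisfies $M\psi=0$.

Suppose otherwise.
Then $\sum_i\psi_iG_i\equiv0$ modulo $\eps^{\gamma N+1}$ in the ring of formal series $\K[[\eps]]$.
We express $\psi_1,\dots,\psi_r$ through a basis of their complex span and replace $G_1,\dots,G_r$ by the corresponding constant linear combinations.
This span does not contain $\psi_0$, since its elements vanish at $h=0$.
So we may assume that the sum runs over $0\le i\le r'$ with $r'\le r$, that $\psi_0,\dots,\psi_{r'}$ are linearly independent over $\C$, and that $G_0$ is unchanged.

The functions $h^a\ee^{\iu\theta h}$ are linearly independent.
Hence $\K$ carries a derivation $\partial_1$ that differentiates only the powers of $h$, and a derivation $\partial_2$ that differentiates only the exponentials.
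Their sum is $\dd/\dd h$, and we let them act on $\K[[\eps]]$ coefficientwise.
We have $\partial_1\zeta=\delta A\zeta$ and $\partial_2\zeta=A\zeta$.
The derivation $\partial=\partial_1-\delta\partial_2$ thus annihilates $\xi$, $\zeta$ and every $G_i$, and we obtain $\sum_i(\partial^a\psi_i)G_i\equiv0$ for all $a$.
Cramer's rule yields
\begin{equation*}
  W(\delta)\,G_0\equiv0\pmod{\eps^{\gamma N+1}},\qquad
  W(t)=\det\bigl[(\partial_1-t\partial_2)^a\psi_i\bigr]_{a,i=0}^{r'}\in\K[t].
\end{equation*}
The polynomial $W$ has degree at most $w$.
It is not zero, because $W(-1)$ is the Wronskian of linearly independent analytic functions.
So $W(\delta)G_0$ has exact order at most $w(\nu-1)\gamma+\gamma=\gamma N$ in $\eps$.
This contradiction proves the claim.

\textit{Step 3: the lower bound.}
The ring $\K_0$ is a discrete valuation ring with prime element $h$.
Thus $M$ has a Smith form
\begin{equation*}
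  M=U\diag(h^{n_1},\dots,h^{n_\varrho},0,\dots,0)\,V
\end{equation*}
with a rectangular middle factor and with $U$, $V$ invertible over $\K_0$.
Some minor of $M$ of size $\varrho\le r+1$ is nonzero, and it is divisible by $h^{n_1+\dots+n_\varrho}$.
By \eqref{eq:entries} this minor solves a linear differential equation with constant coefficients of order at most $L$.
Its zero at $h=0$ therefore has multiplicity less than $L$, and all $n_i$ are at most $L-1$.

If the first $\varrho$ components of $V(0)e_0$ vanished, then $\psi=V^{-1}V(0)e_0$ would contradict Step~2.
Since $\phi_i\to0$, the vector of the first $\varrho$ components of $V(h)(1,-\phi_1,\dots,-\phi_r)^\top$ stays away from zero.
The left-hand side of \eqref{eq:Mupper} is then at least a positive multiple of $h^{L-1}$.
Hence $\|\rho\|_K\ge c_0h^{L-1}$ for small $h$, with $c_0>0$.
\end{proof}

\subsection{Growth of the order with the rank}
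For one degree of freedom the barrier is linear in $k$ for fixed $r$, and it grows at least quadratically in $r$.

\begin{theorem}[One degree of freedom]\label{thm:planar}
Let $\ell=1$ and $k<\infty$.
The supremum $p_r$ of the orders of schemes of rank $r$ near $x^*$ satisfies
\begin{equation*}
  \tfrac12kr^2<p_r<k(r+1)^6 ,
\end{equation*}
and the lower bound is exceeded by an energy-conserving scheme.
\end{theorem}
\begin{proof}
For $\nu=2k+1$ the two factors of $L$ are at most $\frac12(r+1)^3$ and $2k(r+1)^3$.
The proof of Theorem~\ref{thm:rank}(b) shows $p_r\le L-2$, which gives the upper bound.

By the isochore Morse lemma \cite{CV} there are smooth coordinates in which $H$ is a function of $\mathcal I=\frac12\|x\|^2$ and $\dot x=\omega(\mathcal I)J_0x$, with $\omega$ smooth and $\omega(0)\ne0$.
Here $\delta:=\omega(\mathcal I)-\omega(0)=\OO(\mathcal I^k)$.
Exact solutions satisfy
\begin{equation*}
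  d=2\tan\tfrac{h\omega}2\,J_0m,\qquad
  \mathcal I=\tfrac14\bigl(\|x\|^2+\|z\|^2\bigr),\qquad
  u:=\frac{\|d\|^2}{2\mathcal I}=4\sin^2\tfrac{h\omega}2 ,
\end{equation*}
and we use the last two formulas to regard $\mathcal I$ and $u$ as functions of $(x,z)$.
Let $a,b\ge1$ be integers with $a+b=r+1$, and put $\Lambda=ka+1$.
Taylor expansion in $\delta$ gives
\begin{equation*}
  2\tan\tfrac{h\omega}2=\sum_{i<a}\psi_i(h)\delta^i+\psi_0(h)\,\delta^a\,Y(h,\mathcal I),
\end{equation*}
where the $\psi_i$ are odd, $\psi_0=2\tan\frac{h\omega(0)}2$, and $Y$ is smooth and even in $h$.
For $0\le i<b$ and $0\le l<\Lambda$, the even functions $h^{2i\Lambda}u^l$ start with $\omega^{2l}h^{2(i\Lambda+l)}$.
Each even power below $2b\Lambda$ thus occurs exactly once as a leading power, and
\begin{equation*}
  Y=\sum_{i<b}\sum_{l<\Lambda}y_{il}(\mathcal I)\,h^{2i\Lambda}u^l+\OO(h^{2b\Lambda})
\end{equation*}
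with smooth $y_{il}$.
Since $l\le ka$, the products $\delta^au^l$ are smooth in $(x,z)$.
Dropping the remainder therefore gives a scheme of order $2b\Lambda$.
It uses the $r$ functions $\psi_0,\dots,\psi_{a-1}$ and $\psi_0h^{2i\Lambda}$, $1\le i<b$, and it conserves $H$ because it implies $m^\top d=0$.
For $|a-b|\le1$ we have $2b\Lambda>2kab\ge\frac12kr^2$.
\end{proof}

\subsection{Exact schemes}

\begin{theorem}[Exactness and linearizability]\label{thm:exact}
Let $H$ be analytic.
An exact scheme of finite rank with analytic $F_i$ exists near $x^*$ if and only if an analytic change of coordinates makes $f$ linear.
In that case rank $\ell$ suffices.
\end{theorem}
\begin{proof}
In linearizing coordinates $d=\PM Am$ is exact and has rank $\ell$, and the transformation in Lemma~\ref{lem:coordinates} preserves analyticity.

Conversely, let \eqref{eq:rank} be exact.
By Theorem~\ref{thm:rank} the normal form is trivial, so there is a formal series $\hat\chi=\mathrm{id}+\dots$ with $\hat\chi\circ\E_h=\ee^{hA}\hat\chi$.
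We obtain a convergent linearization from a torus action, a principle used in \cite{Zung}.
Let $\T$ be the closure of the group $\{\ee^{hA}\}$, a compact torus, and let $\Theta_t=\hat\chi^{-1}\circ t\circ\hat\chi$ for $t\in\T$.
The formal identity
\begin{equation}\label{eq:torus}
  \Theta_t(x)-x=\sum_{i=1}^rc_iF_i\bigl(x,\Theta_t(x)\bigr)
\end{equation}
is a linear system $X(t)c=y(t)$ with countably many rows, whose entries are polynomials in the entries of $t$.
For $t=\ee^{hA}$ and small $h>0$ it has the solution $c_i=\phi_i(h)$.

A polynomial that vanishes on such an arc vanishes on all of $\T$, by analyticity in $h$ and density.
Hence the maximal rank $\varrho$ of $X$ on $\T$ is attained at a point $t_0=\ee^{h_0A}$ with $h_0>0$ as small as we please, and the augmented matrix has rank at most $\varrho$ on all of $\T$.
For $t$ near $t_0$, system \eqref{eq:torus} consequently has a solution $c$ near $(\phi_i(h_0))_i$, and so near zero.
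By the analytic implicit function theorem, these $\Theta_t$ converge and are uniformly bounded on a complex ball.

Since $\T$ is compact and connected, each of its elements is a product of a fixed number of elements near $t_0$.
The maps $\Theta_t$ fix the origin, so all of them converge and are uniformly bounded on a smaller ball.
Bochner's average \cite{Bochner} $\chi=\int_\T t^{-1}\Theta_t\,\dd t$ is then analytic, and it satisfies $D\chi(0)=I$ and $\chi\circ\E_h=\ee^{hA}\chi$.
\end{proof}

No Diophantine condition on the frequencies is needed in Theorem~\ref{thm:exact}.

\section{Model Problems}\label{sec:models}

\subsection{Nonlinear pendulum}
Let $H=\frac12p^2+1-\cos q$, $J=J_0$ and $R=0$.
The period is $2\pi(1+E/8+\dots)$, so $k=1$.
On the strip $|q|<\pi$ the origin is the only equilibrium, and $p^*=4$.
The left-hand side of \eqref{eq:Bi} equals $(1-\cos q)J_0$, so we may take $B_1=0$ and $B_2=-\tan(q/2)J_0$.
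Proposition~\ref{prop:four} gives the energy-conserving fourth-order scheme
\begin{equation}\label{eq:pendulum}
  \Bigl(\frac1{2\tan(h/2)}-\frac{p_{n+1}-p_n}{12}\tan\frac{q_n+q_{n+1}}4\Bigr)
  \begin{pmatrix}q_{n+1}-q_n\\ p_{n+1}-p_n\end{pmatrix}
  =\begin{pmatrix}\frac12(p_n+p_{n+1})\\[1mm] \frac{\cos q_{n+1}-\cos q_n}{q_{n+1}-q_n}\end{pmatrix}.
\end{equation}
It belongs to the scalar class and differs from the second-order scheme of \cite{CR2009,EH} only in its discrete gradient.
No scalar or matrix scheme has higher order, and no scheme of finite rank is exact near the origin.

The singularity of \eqref{eq:pendulum} at $q=\pm\pi$ cannot be removed within the scalar class.
We have $A^2=-I$ at the origin and $A^2=I$ at the saddles, so $p^*=2$ on $\R^2$.
A torque port has the same effect.
For a constant input $u$ with $|u|<1$, the center has $A^2=-\sqrt{1-u^2}\,I$.
By Proposition~\ref{prop:spectral}, one denominator cannot give order above two for two different values of $|u|$.

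\subsection{A gradient flow for which structure costs accuracy}
On $\Omega=(-1,\infty)$ let $H=\frac12x^2+\frac13x^3$, $J=0$ and $R=1$, so that $\dot x=-x-x^2$.
The coordinate $w=x/(1+x)$ linearizes this equation, and
\begin{equation*}
  \frac{z-x}{2\tanh(h/2)}=-\frac{x+z}2-xz
\end{equation*}
is a form of the classical exact scheme for the logistic equation \cite{Mickens}.
However, $H=\frac12w^2+\frac43w^3+\dots$, and every coordinate satisfying \eqref{eq:index1} with $j=1$ is a multiple of $w+\OO(w^3)$.
Hence $k=0$.
Every smooth PH-NSFD scheme for this Hamiltonian has order at most two, although an exact scalar scheme exists.

\subsection{Further examples}
For the oscillator $\ddot q+\gamma\dot q+\omega^2q=0$ with $\gamma,\omega>0$, the matrix $A^2=-\gamma A-\omega^2I$ is not scalar.
For the free rigid body with distinct moments of inertia, the nonzero eigenvalues at a steady rotation are proportional to its speed, so Proposition~\ref{prop:spectral} excludes order above two.
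The planar Hamiltonians $\frac12\|x\|^2+\|x\|^{2k+2}$, $k\ge1$, have index $k$, so every even order occurs as a sharp barrier.
Table~\ref{tab:orders} collects these values.

\begin{table}[h]
\centering
\caption{Maximal order of smooth PH-NSFD schemes with a state-independent scalar denominator.}
\label{tab:orders}
\small
\begin{tabular}{@{}llcl@{}}
\toprule
system & domain & order & obstruction\\
\midrule
damped oscillator & $\R^2$ & $2$ & $A^2$ is not scalar\\
free rigid body & $\R^3$ & $2$ & no common $\mu$\\
pendulum & $\R^2$ & $2$ & no common $\mu$\\
pendulum & $|q|<\pi$ & $4$ & resonant term of degree $3$\\
$H=\frac12\|x\|^2+\|x\|^{2k+2}$, lossless & $\R^2$ & $2k+2$ & resonant term of degree $2k+1$\\
$H=\frac12x^2+\frac13x^3$, $R=1$ & $x>-1$ & $2$ & odd part of the energy\\
\bottomrule
\end{tabular}
\end{table}

\section*{Conclusion}
The order of a smooth NSFD scheme with state-independent denominators is limited by the normal form at the equilibria.
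For the scalar PH-NSFD class and nondegenerate equilibria, we have found the exact limit when the system is lossless or has positive definite dissipation.
At a nondegenerate energy minimum of a canonical Hamiltonian system with nontrivial Birkhoff normal form, no finite number of denominator functions removes the barrier.

Two questions remain open.
If $R$ is neither identically zero nor positive definite everywhere, Theorem~\ref{thm:barrier} still holds, but we have not determined the maximal order when $p^*>2$.
We also do not know the exact growth of $p_r$ between the exponents two and six of Theorem~\ref{thm:planar}.

\end{document}
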